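# Last-Mile Delivery with Capacity c: One Plan with O(√(c log 2c))-Approximate Makespan and O(√c)-Approximate Total Latency

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the last-mile delivery (LMD) problem, couriers with their own starting points and capacities carry weighted requests from origins to destinations. Zeng, Tong and Chen asked for one plan that is good for both makespan and total latency. They stated an expected ratio of $O(\log n)$ for $n$ requests, treating as constants both the capacity and the ratio of the longest request to the shortest. We remove the dependence on $n$ and on the request lengths.

Our setting is offline and has no deadlines. All couriers share one symmetric metric, weights are at least 1, and capacities are integers at most $c$. We give a deterministic polynomial-time algorithm whose plan has ratio $O(\sqrt{c\log 2c})$ for makespan and $O(\sqrt c)$ for total latency. For every $k$, the same plan makes its $k$-th delivery within a factor $O(\sqrt{c\log 2c})$ of the earliest possible time. It therefore approximates every monotone symmetric norm of the latencies within that factor. For bounded capacity, all these ratios are constants.

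## 1. INTRODUCTION

A parcel or food delivery platform must decide which courier carries each request, and in what order. Couriers want the longest route (the *makespan*) to be short. Requesters want the sum of delivery times (the *total latency*) to be small. Zeng, Tong and Chen [20] formulated the LMD problem to address both objectives with one plan. They stated ratios $(6\rho,6\rho)$, where $\rho$ is the ratio for a single-courier subproblem called $k$LMD, and gave a randomized algorithm with $\rho=O(\log n)$. This result and the work around it have two limitations.

**Limitation 1.** The ratios grow with the size of the instance even when the capacity is fixed. With its hidden parameters restored, the bound of [20] is $O(\mathcal C\sqrt c\log n)$, where $\mathcal C$ is the ratio of the longest request to the shortest. Even for one courier and unit weights, the best published bound of the form $\sqrt c$ times logarithms that we know of is $O(\sqrt c\log n)$ [7, 17, 21, 22].

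**Limitation 2.** The other guarantees that we know of for several couriers concern different settings. They minimize total distance [17, 21], allow goods to be unloaded on the way [14], or treat special capacities, such as unit capacity [9].

We address both limitations. Assume a common symmetric metric, weights at least 1 and integer capacities at most $c$. Write $g(t)=\sqrt{t\log 2t}$, with logarithms to base 2. Our contributions are as follows.

- We compute, deterministically and in polynomial time, one plan with ratios $(O(g(c)),O(\sqrt c))$ for makespan and total latency (Theorem 1). Starting points and capacities may differ between couriers. In the bounded-capacity regime of [20], this replaces $O(\log n)$ by $O(1)$, with no assumption on $\mathcal C$.
- The same plan has ratio $O(g(c))$ for the time of the $k$-th delivery, for all $k$ at once. In particular, $k$LMD has ratio $O(g(c))$.
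- Our main tool is a coverage algorithm that loses nothing in the number of requests. In time $O(g(c)T)$, the couriers complete at least as many requests as any plan completes in time $T$ (Theorem 3).

Sec. 2 defines the problem and Sec. 3 reviews earlier work. Sec. 4 gives the framework, and Secs. 5 and 6 supply its two procedures. Sec. 7 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

Travel times form a finite symmetric metric $(V,\mathsf d)$. All input numbers are rational.

**Definition 1 (Requests and couriers).** Each of the $n$ requests $r\in R$ has an origin $o_r$, a destination $d_r$ and a weight $c_r\ge1$. Its *length* is $\ell_r=\mathsf d(o_r,d_r)$. Each courier $w\in W$ has a starting point $o_w$ and a positive integer capacity $c_w$. We put $c=\max_w c_w$ and assume $c_r\le c$ for all $r$.

**Definition 2 (Route).** A *stop* is the pickup or the delivery of one request. A *route* $S$ of $w$ starts at $o_w$ and visits both stops of each request assigned to it, pickup first. The weight on board never exceeds $c_w$. Its length is $D(S)$. A *tour* is a route followed by a return to $o_w$.

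Deleting requests from a route preserves feasibility and delays no remaining stop. For numbers $a_r$ indexed by requests, $a(Q)$ denotes their sum over the requests of a set or sequence $Q$.

### 2.2 Problem Definition

**Definition 3 (LMD problem [20]).** A *plan* gives each courier a route so that every request is completed exactly once. The latency $e_r$ is the delivery time of $r$. The objectives are the makespan $\max_w D(S_w)=\max_r e_r$ and the total latency $\sum_r e_r$. A plan is an $(\alpha,\beta)$-approximation if these are within factors $\alpha$ and $\beta$ of their separate optima.

We write $e_{(k)}$ for the $k$-th smallest latency. The $k$LMD problem asks for a shortest route of one courier that completes $k$ requests. A set $O\subseteq R$ is *$T$-completable* if the couriers can complete it with one route each, of length at most $T$.

**Hardness Results.** The dependence on $c$ is unlikely to be removable. Under a quantitative form of Gap-ETH, even one vehicle with unit weights admits no deterministic polynomial-time $c^{o(1)}$-approximation [22]. That result concerns tours, whose optimum is within a factor 2 of the optimum for routes.

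## 3. RELATED WORK

**(1) Approximation algorithms.** Charikar and Raghavachari [7], combined with the tree embeddings of [10], give ratio $O(\sqrt c\log n)$ for single-vehicle dial-a-ride. Gupta et al. [15] approach that problem through $k$-forest. Luo et al. [17] obtain $O(\sqrt c\log n)$ for the total distance of several vehicles. Zhao and Xiao give further bounds for total distance, including $O(\sqrt{n/c})$ [21] and, for one vehicle, $\tilde O(|V|^{1/4})$ [22]. These two bounds are incomparable with ours and can be smaller when $c$ is large. With unit weights one may assume $c\le n$, so $g(c)$ improves on $\sqrt c\log n$ by a factor $\Omega(\sqrt{\log n})$.

Gørtz, Nagarajan and Ravi [14] obtain $O(\log^3|V|)$ for multi-vehicle makespan when goods may be transferred. Constant ratios for multi-depot total latency are known for visiting points [8, 19] and for unit-capacity rides [9]. Golovin et al. [13] approximate all $L_p$ norms of the visit times of one vehicle simultaneously.

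**(2) Techniques that we borrow.**

- Budget doubling comes from [3] and is used in [13, 20]. Greedy coverage across depots comes from [8].
- Running a $k$-MST algorithm on origin–destination pairs is due to [15]. The strip argument in Lemma 4 is Few's [11].
- Lemma 3 adapts tour partitioning [16].
- Lemma 5 draws on the excess analysis for orienteering [4] and on stopping-time decompositions of curves in geometric measure theory.
- Lemma 7 uses Bird's cost shares [2]. Lemma 8 adapts the rebalancing recursion of [14].
- Sec. 6 follows the round-or-cut method [5], which was applied to outliers in [6]. Its update rule is the classical relaxation (perceptron) step [1, 18].

We do not use the $(6\rho,6\rho)$ theorem of [20], and we do not claim its constant. Eq. (3) of its proof adds up per-courier counts, but one courier may take another's requests. For example, place couriers at $0$ and $2$ on a line, and zero-length requests at $-1$ and $1$. Both requests can be completed by time 1. With budget 2, the first courier may take the request at $1$, and the second then completes nothing. Theorem 3 supplies the coverage statement that this step needs.

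## 4. FRAMEWORK FOR LMD PROBLEM

### 4.1 Basic Idea

For total latency, it is enough that each phase completes a large fraction of the overdue requests. For makespan, a fraction is not enough. We therefore combine two procedures, which are proved correct in Secs. 5 and 6. Both are deterministic and run in polynomial time.

**THEOREM 2.** *Given $Q\subseteq R$ and $T>0$, procedure* Greedy$(Q,T)$ *gives each courier a tour of length $O(\sqrt c\,T)$. The set $B\subseteq Q$ that they complete satisfies $|(O\cap Q)\setminus B|\le|B|/2$ for every $T$-completable $O$.*

**THEOREM 3.** *Given $T>0$, procedure* Cover$(T)$ *gives each courier a tour of length $O(g(c)T)$. Together they complete at least $|O|$ requests, for every $T$-completable $O$.*

### 4.2 Framework Details

First complete, at time 0, every request with $o_r=d_r=o_w$ for some courier that can carry it. Removing these requests does not affect the claims below, so assume that there are none. Put
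$$\delta_0=\min\{\mathsf d(o_w,o_r)+\ell_r: c_r\le c_w\}>0,\qquad \delta_i=2^i\delta_0,\qquad h=\lceil\sqrt{\log 2c}\,\rceil .$$
Every latency in every plan is at least $\delta_0$.

**Algorithm 1.** For $i=0,1,\dots$, until all requests are completed:

1. Append the tours of Greedy$(R',\delta_i)$, where $R'$ is the set of uncompleted requests.
2. Run Cover$(\delta_i/h)$ on all of $R$. Delete the requests already completed and append the tours.

Finally, shortcut all returns to starting points.

Both steps add $O(\sqrt c\,\delta_i)$ to each route. So there is an absolute constant $A$ such that every courier finishes phase $i$ by time $A\sqrt c\,\delta_i$.

**Complexity Analysis.** The set $R$ is $2n\Delta$-completable, where $\Delta$ is the diameter of $V$. By Theorem 3, there are $O(\log(2nh\Delta/\delta_0))$ phases.

### 4.3 Approximation Analysis

**THEOREM 1.** *For every instance as in Sec. 2, Algorithm 1 is deterministic and runs in polynomial time. Its latencies $e$ and the latencies $e^*$ of any plan satisfy*
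$$e_{(k)}\le O(g(c))\,e^*_{(k)}\quad(1\le k\le n),\qquad\qquad \sum_r e_r\le O(\sqrt c)\sum_r e^*_r .$$
*In particular, it is an $(O(\sqrt{c\log 2c}),O(\sqrt c))$-approximation, and it has ratio $O(g(c))$ for every monotone symmetric norm of the latencies.*

Lemmas 1 and 2 prove the two inequalities. The last sentence then follows, because a monotone symmetric norm is monotone in the sorted coordinates.

**LEMMA 1.** $e_{(k)}\le 2Ah\sqrt c\;e^*_{(k)}$.

PROOF. Take the first $i$ with $\delta_i\ge he^*_{(k)}$. Since $\delta_0\le e^*_{(k)}$, we have $\delta_i\le2he^*_{(k)}$. Some $k$ requests are $(\delta_i/h)$-completable. By Theorem 3, at least $k$ requests are completed by the end of phase $i$. □

**LEMMA 2.** $\sum_r e_r\le 11A\sqrt c\,\sum_r e^*_r$.

PROOF. Let $u_i$ count the uncompleted requests after phase $i$, with $u_{-1}=n$. Let $u_i^*$ count the requests with $e^*_r>\delta_i$. By Theorem 2, the set $B$ of phase $i$ satisfies $u_{i-1}-|B|\le u_i^*+|B|/2$. Hence
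$$u_i\le u_{i-1}-|B|\le \tfrac13u_{i-1}+\tfrac23u_i^* .$$
Put $E=\sum_re^*_r$ and $\Psi=\sum_{i\ge0}\delta_iu_{i-1}$, which is a finite sum. We have $n\delta_0\le E$ and $\sum_i\delta_iu_i^*\le2E$. Therefore
$$\Psi=n\delta_0+2\sum_{i\ge0}\delta_iu_i\le E+\tfrac23\Psi+\tfrac83E,$$
so $\Psi\le11E$. The total latency is at most $A\sqrt c\,\Psi$. □

## 5. ALGORITHMS FOR NESTED SEQUENCES

We work with sequences that ignore capacity but obey last-in-first-out order. Sec. 5.1 converts them into feasible walks, and Sec. 5.2 proves Theorem 2. Sec. 5.3 finds sequences with high prize per unit length, and Sec. 5.4 compares them with arbitrary routes.

### 5.1 Preprocessing

The *pair metric* on $V\times V$ is $\mathsf p((x,y),(x',y'))=\mathsf d(x,x')+\mathsf d(y,y')$. We regard request $r$ as the point $(o_r,d_r)$. Note that $|\ell_r-\ell_{r'}|\le\mathsf p(r,r')$.

We use the following result of Garg [12]. Given a finite metric (coincident points are allowed), a root and an integer $k$, a deterministic polynomial-time algorithm finds a tree on at least $k$ points, including the root, of length at most twice the minimum.

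**Definition 4 (Nested sequence).** A *nested sequence* $N$ orders the stops of a set of requests so that pickups and their deliveries are matched like parentheses. Request $r$ *encloses* $r'$ if the stops of $r'$ lie between those of $r$. The length $D(N)$ is measured from the first stop to the last. The *load* at capacity $\kappa$ is $F_\kappa(N)=\sum_{r\in N}c_r\ell_r/\kappa$.

Concatenating nested sequences on disjoint request sets gives a nested sequence. So does deleting requests.

**LEMMA 3.** *Let $N$ be a nonempty nested sequence with all weights at most $\kappa$. In polynomial time we can find a closed walk from its first stop that completes its requests with capacity $\kappa$ and has length at most $2D(N)+4F_\kappa(N)$.*

PROOF. Let $h_r$ be the total weight of the requests enclosing $r$. For $\theta\in[0,\kappa)$, mark $r$ if $(h_r,h_r+c_r]$ meets $\theta+\kappa\mathbb Z$. A uniform $\theta$ marks $r$ with probability $c_r/\kappa$. By trying the $O(n)$ different markings, we find one whose marked requests have total length $\Lambda\le F_\kappa(N)$.

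Obtain a path $P_0$ from $N$ by jumping directly from the pickup to the delivery of each outermost marked request. For each marked $r$, obtain $P_r$ from the part of $N$ running from the pickup to the delivery of $r$, by jumping over the outermost marked requests that $r$ encloses. Each leg of $N$ is used in one path, and each marked request creates one jump. So these paths have total length $D(N)+\Lambda$.

To *execute* a path, first walk it forward and serve its unmarked requests. The intervals $(h_r,h_r+c_r]$ of the requests on board abut and avoid $\theta+\kappa\mathbb Z$, so their total weight is below $\kappa$. Then walk the path backward, empty. At the origin of each marked $r$ that was jumped over, execute $P_r$, then carry $r$ alone to $d_r$ and come back.

Executing $P_0$ completes all requests at cost $2(D(N)+\Lambda)+2\Lambda$. □

### 5.2 Algorithm Greedy

**LEMMA 4.** *Let $k$ be the largest number of requests of $Q$ that courier $w$ can complete in time $T$. In polynomial time we can find a tour of $w$ of length $O(\sqrt c\,T)$ that completes at least $k/2$ requests of $Q$.*

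PROOF. Assume $k\ge1$ and fix a route attaining $k$. It has $2k$ legs and carries at most $c$ requests on each. So at most $k/4$ requests ride for more than $8c$ legs. Also $\sum c_r\ell_r\le c_wT$ over its requests, so at most $k/4$ of them have $c_r\ell_r>4c_wT/k$. Call the others *good*. There are at least $k/2$ good requests.

Divide the stops into consecutive blocks of $8c$. Let $t_1=0$, let $t_i$ for $i\ge2$ be the time of the first stop of block $i$, and put $t_i=T$ beyond the last block. Represent a good request by the point (pickup time, delivery time). Those picked up in block $i$ give at most $8c$ points in the square $[t_i,t_{i+2}]^2$.

Sweeping this square in $\lceil\sqrt c\rceil$ strips gives a path from $(t_i,t_i)$ through these points to $(t_{i+1},t_{i+1})$, of $L_1$-length $O(\sqrt c\,(t_{i+2}-t_i))$. The distance between two stops is at most their difference in time. Concatenating and shortcutting therefore gives a $\mathsf p$-path from $(o_w,o_w)$ through all good requests, of length at most $A_0\sqrt c\,T$ for an absolute constant $A_0$.

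The algorithm tries each $k'\in\{1,\dots,|Q|\}$. It keeps the requests with $c_r\le c_w$ and $c_r\ell_r\le4c_wT/k'$. It runs Garg's algorithm in $\mathsf p$ to connect $\lceil k'/2\rceil$ of them to $(o_w,o_w)$, and prunes any surplus leaves. It selects the largest $k'$ whose tree has length at most $2A_0\sqrt c\,T$, or returns the empty tour if there is none. By the above, $k'\ge k$.

Doubling the tree gives a path $(o_w,o_w),r_1,\dots,r_s$ of $\mathsf p$-length $\Lambda=O(\sqrt c\,T)$. The sequence $o_{r_1},\dots,o_{r_s},d_{r_s},\dots,d_{r_1}$ is nested and starts within $\Lambda$ of $o_w$. Its length is at most $\Lambda+\ell_{r_s}\le2\Lambda$, and its load at capacity $c_w$ is at most $4T$. Apply Lemma 3. □

PROOF OF THEOREM 2. Make four passes over the couriers. Each time, apply Lemma 4 to the requests of $Q$ not yet taken. Let $O_w$ be the part of $O$ that $w$ completes in time $T$. The set $(O_w\cap Q)\setminus B$ is available whenever $w$ is considered. So each pass takes at least $\frac12|(O\cap Q)\setminus B|$ requests. □

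### 5.3 Finding a Dense Nested Sequence

**LEMMA 5.** *Let $\pi_r\ge1$ be integer prizes on $Q$, and let $\lambda>0$. In time polynomial in the input size and $\pi(Q)$, we can either*

*(a) find a nonempty nested sequence $N$ on $Q$ with $D(N)\le104\,\lambda\pi(N)$, or*

*(b) correctly report that $\lambda\pi(N)\le5D(N)$ for every nested sequence $N$ on $Q$.*

The obstacle is that a dynamic program over nested sequences may collect one prize many times. The **main idea** is to impose local conditions that forbid repetition, and then to show that they cost only a constant factor.

PROOF. **Step 1: values.** Replace each $r$ by $\pi_r$ coincident points in $\mathsf p$. For $a\in Q$, let $k_a$ be the largest $k$ for which Garg's tree, rooted at a copy of $a$, has length at most $2\lambda k$. Clearly $k_a\ge1$. Put $v_a=\lambda k_a$, and let $G_a\ni a$ be the set of requests in that tree. Then $\lambda\pi(G_a)\ge v_a$, and $G_a$ lies within $\mathsf p$-distance $2v_a$ of $a$. By the maximality of $k_a$, every path $P$ of distinct requests starting at $a$ satisfies
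$$\lambda\pi(P)\le\max\{v_a,\ \mathsf p\text{-length of }P\}.\tag{1}$$

Doubling the tree gives a cycle $a=r_1,\dots,r_s$ through $G_a$ of $\mathsf p$-length at most $4v_a$. To *expand* $a$ in a nested sequence, replace its pickup by $o_{r_1},\dots,o_{r_s}$ and its delivery by $d_{r_s},\dots,d_{r_1}$. This adds at most $4v_a$ to the length.

If $\ell_a\le100v_a$ for some $a$, expanding $a$ in the sequence $o_a,d_a$ gives (a). From now on assume $0<v_a<\ell_a/100$ for all $a$.

**Step 2: straight sequences.** Fix an *anchor* $x^\circ\in V$ and put $\varphi=\mathsf d(x^\circ,\cdot)$. A *window* is a closed interval with endpoints in $\varphi(V)$. A nested sequence is *straight* if its requests can be given windows $J_r$ such that:

- (S1) $J_r\subseteq[\varphi(o_r),\varphi(d_r)]$ and $|J_r|\ge\frac23\ell_r$.
- (S2) If $r$ encloses $r'$, then $J_{r'}\subseteq J_r$ and $\ell_{r'}\le\ell_r-v_r$.
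- (S3) If $r$ is delivered before $r'$ is picked up, then $\max J_r\le\min J_{r'}$.

These conditions by themselves prevent a request from occurring twice. Condition (S2) excludes one occurrence inside another. Conditions (S1) and (S3) exclude disjoint occurrences, because $\varphi(d_r)-\varphi(o_r)\le\ell_r$.

For locations $x,x'$, a window $J$ and $t\in\{\infty\}\cup\{\ell_r-v_r:r\in Q\}$, consider the straight sequences $N$, possibly empty, with all windows in $J$ and all request lengths at most $t$. Let $\Phi(x,x',J,t)$ be the maximum of $v(N)$ minus the length of the walk $x,N,x'$. Splitting at the first request shows that $\Phi(x,x',J,t)$ is the maximum of $-\mathsf d(x,x')$ and the quantities
$$v_r-\mathsf d(x,o_r)+\Phi(o_r,d_r,J_r,\ell_r-v_r)+\Phi(d_r,x',[\max J_r,\max J],t).$$
Here $\ell_r\le t$, and $J_r\subseteq J$ satisfies (S1). In each call, one of $t$ and $|J|$ decreases and neither increases. There are polynomially many states. By trying all anchors, we find a straight $N$ with $v(N)>D(N)$ if one exists.

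**Step 3: if such an $N$ exists, we obtain (a).** Scan its requests in order of nonincreasing $v$. Keep $r$ if $G_r$ is disjoint from the sets of the requests already kept. Otherwise charge $r$ to a kept request whose set it meets. A kept request is charged to itself.

If $r$ is charged to $a$, then $v_r\le v_a$ and $\mathsf p(r,a)\le4v_a$. So $|J_r|>0.64\,\ell_a$. Moreover, $J_r$ lies in $[\varphi(o_a)-4v_a,\varphi(d_a)+4v_a]$, which is shorter than $1.08\,\ell_a$. By (S3), the requests charged to $a$ form a chain under enclosure. Their lengths lie in $[\ell_a-4v_a,\ell_a+4v_a]$. By (S2), their values sum to at most $8v_a+v_a=9v_a$.

Delete the requests that were not kept and expand the others. The result $N'$ is nested, and
$$D(N')\le v(N)+4\sum_{a\text{ kept}}v_a\le13\sum_{a\text{ kept}}v_a\le13\lambda\pi(N').$$

**Step 4: otherwise, (b) holds.** Suppose that $v\le D$ for all straight sequences and all anchors. Let $N$ be any nonempty nested sequence, with stops at $x_1,\dots,x_m$.

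The index intervals of its requests form a laminar family. So there is a binary tree of index intervals, with root $[1,m]$ and leaves $[i,i+1]$, that has every request as a node. An internal node $u=[i,j]$ has children $u'=[i,k]$ and $u''=[k,j]$. Define
$$s(u)=\mathsf d(x_i,x_j),\qquad \xi(u)=s(u')+s(u'')-s(u)\ge0,$$
with $\xi=0$ at leaves. The sum $\Xi$ of all $\xi(u)$ equals $D(N)-s(\text{root})$.

*Partitioning the tree.* We divide the tree into connected *parts*, starting from the root. A part with top node $[i,j]$ uses the anchor $x_i$, and its top node gets the window $[0,\mathsf d(x_i,x_j)]$. When a node of the part splits at index $k$, cut its window at the point nearest to $\varphi(x_k)$. Give the lower piece to the left child and the upper piece to the right child. A child $u$ joins the part if its window has length at least $\frac23s(u)$. Otherwise it becomes the top of a new part.

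By induction, a window of positive length at a node $[i,j]$ lies in $[\varphi(x_i),\varphi(x_j)]$. In particular, the window of $u$ always has length at most $s(u)$.

The *frontier* of a part $C$ with top $t_C$ consists of the tree leaves in $C$ and the children that did not join $C$. Over the frontier, the values $s$ sum to $s(t_C)+\xi(C)$, while the lengths of the windows assigned by $C$ sum to $s(t_C)$. A child $u$ that did not join contributes more than $s(u)/3$ to the difference. So the tops directly below $C$ have total $s$ at most $3\xi(C)$. Summing over the parts gives
$$\sum_C\bigl(s(t_C)+\xi(C)\bigr)\le s(\text{root})+4\Xi\le4D(N).\tag{2}$$

*Leaders.* Process the requests of each part from the top down. Let $a$ be the nearest leader above $r$ in the part, if there is one. If $a$ exists and $\ell_r>\ell_a-v_a$, then $r$ *follows* $a$. Otherwise $r$ is a *leader*.

The leaders of $C$ form a straight sequence. Their stops are endpoints of frontier intervals, so this sequence has length at most $s(t_C)+\xi(C)$. By our supposition and (2), the values of all leaders sum to at most $4D(N)$.

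*Followers.* Each follower of $a$ has a window inside $J_a$ of length more than $0.66\,\ell_a>|J_a|/2$. So the followers form a chain $b_1,\dots,b_k$ below $a$. Let $Y_a$ be the tree path from $a$ to $b_k$, or just $a$ if there are no followers. It stays in the part and contains no other leader. Hence the paths $Y_a$ are pairwise disjoint.

A step from $u$ to a child $u'$ moves the pair of endpoints by $\mathsf p$-distance $s(u'')=\xi(u)+s(u)-s(u')$, where $u''$ is the other child. So the path $a,b_1,\dots,b_k$ has $\mathsf p$-length at most $\xi(Y_a)+\ell_a-\ell_{b_k}\le\xi(Y_a)+v_a$. By (1), $\lambda$ times the prize of $a$ and its followers is at most $\xi(Y_a)+v_a$.

Summing over the leaders gives $\lambda\pi(N)\le\Xi+4D(N)\le5D(N)$. □

### 5.4 Comparison with Arbitrary Routes

**LEMMA 6.** *Let $\psi\ge0$ satisfy $\psi(N)\le D(N)$ for all nested sequences $N$ on a set $Q$. Suppose that one route of length at most 1 completes $Q$ and carries each $r$ for time $\tau_r$. Then for every power of two $\beta\ge2$,*
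$$\psi(Q)\le4\beta\log\beta+32\,\tau(Q)/\beta .$$

PROOF. If $\tau_r=0$, then $\psi_r\le\ell_r=0$, so we ignore such requests. Let $L_r$ be the integer power of two in $[2\tau_r,4\tau_r)$. Start the clock at a uniform time $\theta\in[0,\max_rL_r)$. With probability at least $1/2$, the ride of $r$ lies within one block $[iL_r,(i+1)L_r]$. Fix $\theta$ so that the requests with this property carry at least half of $\psi(Q)$, and discard the others.

Round each ride outward to multiples of $L_r/\beta$. It becomes $[(i+u/\beta)L_r,\ (i+u'/\beta)L_r]$ with integers $0\le u<u'\le\beta$. Give $r$ the color
$$(\log L_r \bmod \log\beta,\ \ u+u').$$
There are at most $2\beta\log\beta$ colors.

Two rounded rides of one color are nested or have disjoint interiors. Indeed, if $L_r=L_{r'}$, they lie in different blocks or have the same midpoint. If $L_{r'}<L_r$, then $L_{r'}\le L_r/\beta$, so the block of $r'$ lies between consecutive multiples of $L_r/\beta$.

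Each color class therefore has a nested sequence $N$ along which the rounded times do not decrease. Clip these times to $[\theta,\theta+1]$. Each clipped time is within $L_r/\beta<4\tau_r/\beta$ of the true time of its stop. Distances are at most differences of true times, and each stop is on at most two legs. Hence
$$\psi(N)\le D(N)\le1+16\,\tau(N)/\beta .$$
Sum over the colors and multiply by two. □

## 6. ALGORITHM COVER

We now prove Theorem 3. Scale distances so that $T=1$.

### 6.1 Preprocessing

Let $H=\lfloor\log c\rfloor$. A *dyadic interval* is a set $[a2^b,(a+1)2^b)\cap\mathbb Z$ with integers $a,b\ge0$. The integers in $[c_r,2^{H+1})$ split into maximal dyadic intervals, which we call the *types* of $r$. They have distinct sizes, so there are at most $H+1$ of them.

For a type $I$, put $W_I=\{w:c_w\in I\}$ and $\kappa_I=\min I$. If $r$ has type $I$ and $w\in W_I$, then $c_r\le\kappa_I\le c_w<2\kappa_I$. Each type lies in some $[2^j,2^{j+1})$, and there are two cases.

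- If $I$ is all of this interval, it is *full*. Put $q_I=2^{j+1}$ and $\eta_I=1/(8(H-j+1)^2)$.
- Otherwise $I$ is *partial*. Put $q_I=1$ and $\eta_I=1/(4(H+1))$. The dyadic parent of $I$ lies in $[2^j,2^{j+1})$ and, by maximality, contains an integer below $c_r$. So every request of type $I$ weighs more than $2^j$.

In both cases, a courier of $W_I$ carries at most $q_I$ requests of type $I$ at once. For every request $r$,
$$\sum_{I\text{ a type of }r}\eta_I\le\tfrac18\sum_{i\ge1}i^{-2}+\tfrac14<\tfrac12 .\tag{3}$$

Let $\Gamma_I(r)=\{w\in W_I:\mathsf d(o_w,o_r)+\ell_r\le1\}$. The pair $(r,I)$ is *admissible* if $I$ is a type of $r$ and $\Gamma_I(r)\neq\emptyset$.

### 6.2 Basic Idea

Fix a target $k$. A *reference solution* consists of routes of length at most 1 that complete a set $O$ of $k$ requests. We encode it by a vector $z^*=(y^*,\tau^*)\in[0,1]^M$, with two coordinates for each admissible pair. If a courier of $W_I$ completes $r$, then $y^*_{rI}=1$ and $\tau^*_{rI}$ is the ride time of $r$. Otherwise both are 0.

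The algorithm maintains a guess $z=(y,\tau)\in[0,1]^M$. It tries to complete all requests in the sets
$$U_I=\{r:(r,I)\text{ is admissible and }y_{rI}\ge\eta_I\},$$
and it runs Greedy on the rest. Whenever this fails, it learns how to move $z$ closer to $z^*$.

**Definition 5 (Cut).** A *cut* for $z$ is an inequality $\mathbf a\cdot z'\le b$, with $\|\mathbf a\|_\infty\le80$, that holds for the vector of every reference solution while $\mathbf a\cdot z\ge b+1$.

The **main idea** of the proof is as follows.

1. Lemma 7 packs requests into short trips, with few trips per courier on average.
2. Lemma 8 turns this average bound into a bound for every courier.
3. We then show that only polynomially many cuts can occur.

### 6.3 Algorithm Details and Approximation Analysis

A *trip* of type $I$ is a nonempty nested sequence $N$ of requests of type $I$ with $D(N)\le3$ and $F_{\kappa_I}(N)\le2$.

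**LEMMA 7.** *There is an integer $K_I=O(g(q_I)/\eta_I)$ with the following property. Let $\emptyset\ne X\subseteq W_I$, and let $Q\subseteq U_I$ satisfy $\Gamma_I(r)\subseteq X$ for all $r\in Q$. In polynomial time we can find a cut, or partition $Q$ into at most $K_I|X|$ trips.*

PROOF. Drop the index $I$ and put $x=|X|$. In a reference solution, all $r\in Q$ with $y^*_r=1$ are completed by the $x$ routes of $X$.

**Step 1: three tests.** Form a complete graph on $Q$ and a root. The edge $rr'$ has length $\mathsf d(o_r,o_{r'})$, and the edge from $r$ to the root has length $\min_{w\in X}\mathsf d(o_w,o_r)$. Let $\sigma_r$ be the length of the parent edge of $r$ in a minimum spanning tree.

For any $Q'\subseteq Q$, replacing the parent edges of $Q'$ by any tree on $Q'$ and the root leaves a connected graph. So $\sigma(Q')$ is at most the length of that tree. In particular, $\sigma_r\le1$. Every reference solution satisfies
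$$\tau^*(Q)\le qx,\qquad\sum_{r\in Q}\frac{c_r\ell_r}{\kappa}\,y^*_r\le2x,\qquad\sum_{r\in Q}\sigma_ry^*_r\le x .$$
The first inequality counts requests on board, and the second counts weight on board. The third holds because the routes connect their origins to the root. All coefficients are at most 1.

If $z$ violates one of these by at least 1, return it as a cut. Otherwise, since $y_r\ge\eta$ on $Q$,
$$\tau(Q)\le2qx,\qquad F_\kappa(Q)\le3x/\eta,\qquad\sigma(Q)\le2x/\eta.\tag{4}$$

**Step 2: covering by nested sequences.** Give $r$ the prize $\pi_r=\lfloor n\tau_r\rfloor+1$. Let $Q'$ be the uncovered part of $Q$, and put $f=\pi(Q')/(nx)$. Then $\tau(Q')\le fx$ always, and $f\le3q$ initially.

While $f>1$, let $\beta\ge2$ be the least power of two with $\beta^2\log\beta\ge f$. Minimality gives $\beta^2\log\beta\le8f$, so $\beta\log\beta=O(g(f))$. Apply Lemma 5 to $Q'$ with
$$\lambda=\frac{181\,x\,\beta\log\beta}{\eta\,\pi(Q')} .$$

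Suppose the outcome is (b). Apply Lemma 6 with $\psi=\lambda\pi/5$ to the requests of $Q'$ on each reference route of $X$. This gives
$$\sum_{r\in Q'}\lambda\pi_ry^*_r\le20\,x\beta\log\beta+\frac{160}{\beta}\,\tau^*(Q').\tag{5}$$
At $z$, the left side is at least $181x\beta\log\beta$. The right side is at most $180x\beta\log\beta$, because $f/\beta\le\beta\log\beta$. Moreover, (b) gives $\lambda\pi_r\le5\ell_r\le5$, and $160/\beta\le80$. So (5) is a cut, and we return it.

If the outcome is (a), we get a nonempty nested sequence $N$ with
$$D(N)=O(g(f)x/\eta)\cdot\pi(N)/\pi(Q').$$
Remove its requests from $Q'$ and continue. Over the iterations with $2^{i-1}<f\le2^i$, the fractions $\pi(N)/\pi(Q')$ sum to at most 2. Since $g(2^i)$ grows geometrically, all the sequences found have total length $O(g(q)x/\eta)$.

When $f\le1$, test the inequality $\sum_{r\in Q'}\ell_ry_r\le\tau(Q')$, which holds for every reference solution. If it is not a cut, then $\ell(Q')\le2x/\eta$. In that case make each remaining request a sequence of its own.

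**Step 3: forming trips.** The spanning tree of Step 1 splits into at most $x$ trees, each rooted at the starting point of a courier of $X$. Traverse each in depth-first order, and concatenate the sequences in the order in which their first pickups are met. The resulting length is at most twice the length of the trees plus twice that of the sequences. By (4), we get at most $x$ nested sequences of total length $\Lambda=O(g(q)x/\eta)$.

Divide each sequence into blocks according to the integer part of the distance traveled. There are $b\le\Lambda+x$ nonempty blocks. Group the requests by the pair (pickup block, delivery block). By nesting, the pairs of distinct blocks do not cross. They thus form an outerplanar graph, which has at most $2b$ edges. So there are at most $3b$ groups.

Each group induces a nested sequence of length at most 3. It travels at most 1 inside each of its blocks. If there are two blocks, the leg between them joins the two stops of one request, and so has length at most 1.

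Finally, each request has load at most 1. Split each group into subsets of load at most 2, all but one of which have load at least 1. This gives at most $3b+F_\kappa(Q)=O(g(q)x/\eta)$ trips. □

**LEMMA 8.** *In polynomial time we can find a cut, or give each courier of $W_I$ a tour of length at most $44K_I$ so that all of $U_I$ is completed.*

PROOF. Call $w$ a *neighbor* of a trip if $w\in\Gamma_I(r)$ for some request $r$ of the trip. Then $o_w$ is within distance 4 of the first stop. By Lemma 3, $w$ can complete the trip with a tour of length at most $4+14+4=22$.

Start with $X_0=W_I$. In round $i$, let $Q_i=\{r\in U_I:\Gamma_I(r)\subseteq X_i\}$, and stop if $Q_i$ is empty. Otherwise apply Lemma 7 to $(X_i,Q_i)$, and return the cut if one is found. Compute a maximum assignment of the trips to neighbors, with at most $2K_I$ trips per courier. Let $X_{i+1}\subseteq X_i$ be the set of couriers reachable from unassigned trips by alternating paths.

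By maximality, each courier of $X_{i+1}$ has exactly $2K_I$ trips. So $|X_{i+1}|\le|X_i|/2$. Make the assignments to $X_i\setminus X_{i+1}$ final, and discard all other trips. All neighbors of a discarded trip lie in $X_{i+1}$, so all its requests lie in $Q_{i+1}$.

Since $Q_0=U_I$, all of $U_I$ is covered after $O(\log 2|W|)$ rounds. Each courier receives final trips in at most one round. If a request is covered more than once, delete its extra occurrences. □

PROOF OF THEOREM 3. If no pair is admissible, no request can be completed, and we return empty tours. Otherwise, for each target $k=1,\dots,n$, start from $z=0$ and run at most $6400M^2+1$ iterations of the following procedure.

1. Apply Lemma 8 to every type. If a cut is found, go to step 4.
2. Put $U=\bigcup_IU_I$, deleting repeated requests from the tours. Append the tours of Greedy$(R\setminus U,1)$, which complete a set $B$. If $|U|+|B|\ge k$, stop with success.
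3. Otherwise take as the cut
$$\sum_{r\in B}\sum_Iy_{rI}\ \ge\ k-|U|-|B|/2.\tag{6}$$
4. Discard the tours and write the cut as $\mathbf a\cdot z'\le b$. Replace $z$ by $z-\varepsilon\mathbf a$, clipped to $[0,1]^M$, where $\varepsilon=1/(6400M)$.

Return the tours of the largest successful target.

*Inequality (6) is a cut.* At $z^*$, its left side equals $|O\cap B|=k-|O\cap U|-|O\setminus(U\cup B)|$. By Theorem 2, this is at least the right side. At $z$, the left side is at most $|B|/2$, by (3) and because $B\cap U=\emptyset$. The right side is at least $|B|/2+1$, since $k\ge|U|+|B|+1$.

*Every achievable target succeeds.* Fix a reference solution. Each cut satisfies $\mathbf a\cdot(z-z^*)\ge1$ and $\|\mathbf a\|_2^2\le6400M$. Clipping does not increase the distance to $z^*$. So each update lowers $\|z-z^*\|_2^2$ by at least $2\varepsilon-6400M\varepsilon^2=\varepsilon$. Its initial value is at most $M$, so at most $6400M^2$ cuts occur.

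*Tour lengths.* The capacity of a courier lies in one interval $[2^j,2^{j+1})$. The corresponding full type contributes
$$O\bigl(g(2^{j+1})(H-j+1)^2\bigr)\le O(g(c))\cdot2^{-(H-j)/2}(H-j+1)^2=O(g(c)).$$
The capacity also lies in at most $H$ partial types, each contributing $O(H+1)$. Greedy adds $O(\sqrt c)$. Since $(H+1)^2=O(\sqrt c)$, the total is $O(g(c))$.

*Running time.* We have $M\le2n(H+1)$, and all prizes are at most $n+1$. The coefficients of a cut depend on $z$ only through subsets of requests and couriers and through these integer prizes. So all numbers have polynomial bit length. □

### 6.4 Discussions

**(1) The $k$LMD problem.** Take one courier and discard the requests that it cannot carry. Run Algorithm 1 and keep the first $k$ requests delivered. An optimal $k$LMD route extends to a full plan, so Theorem 1 gives the deterministic ratio $\rho=O(\sqrt{c\log 2c})$.

**(2) Scope.** Our results are theoretical. The constants and the degree of the running time are large, and we report no experiments. The proofs do not cover release times, deadlines or courier-dependent speeds.

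## 7. CONCLUSION

For LMD in a symmetric metric, with weights at least 1 and integer capacities at most $c$, one plan computable in deterministic polynomial time has ratio $O(\sqrt c)$ for total latency. The same plan has ratio $O(\sqrt{c\log 2c})$ for makespan and for every order statistic of the latencies. Neither ratio depends on the number of requests, the number of couriers or the request lengths. We leave open whether the makespan ratio can also be reduced to $O(\sqrt c)$.

## 8. REFERENCES

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

[2] C. G. Bird. On cost allocation for a spanning tree: A game theoretic approach. *Networks*, 6, 1976.

[3] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *STOC*, 1994.

[4] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37(2), 2007.

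[5] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, 2000.

[6] D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. *ACM Transactions on Algorithms*, 15(3), 2019.

[7] M. Charikar and B. Raghavachari. The finite capacity dial-a-ride problem. In *FOCS*, 1998.

[8] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. In *APPROX*, 2004.

[9] A. Das, S. Gollapudi, A. Kim, D. Panigrahi, and C. Swamy. Minimizing latency in online ride and delivery services. In *WWW*, 2018.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

[11] L. Few. The shortest path and the shortest road through n points. *Mathematika*, 2, 1955.

[12] N. Garg. Saving an epsilon: A 2-approximation for the k-MST problem in graphs. In *STOC*, 2005.

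[13] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *FSTTCS*, 2008.

[14] I. L. Gørtz, V. Nagarajan, and R. Ravi. Minimum makespan multi-vehicle dial-a-ride. *ACM Transactions on Algorithms*, 2015. arXiv:1102.5450.

[15] A. Gupta, M. T. Hajiaghayi, V. Nagarajan, and R. Ravi. Dial a ride from k-forest. *ACM Transactions on Algorithms*, 6(2), 2010.

[16] M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4), 1985.

[17] K. Luo, A. M. Florio, S. Das, and X. Guo. A hierarchical grouping algorithm for the multi-vehicle dial-a-ride problem. *PVLDB*, 16(5):1195–1207, 2023.

[18] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.

[19] I. Post and C. Swamy. Linear-programming based approximation algorithms for multi-vehicle minimum latency problems. In *SODA*, 2015.

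[20] Y. Zeng, Y. Tong, and L. Chen. Last-mile delivery made practical: An efficient route planning framework with theoretical guarantees. *PVLDB*, 13(3):320–333, 2019.

[21] J. Zhao and M. Xiao. Improved approximations for dial-a-ride problems. arXiv:2601.21652, 2026.

[22] J. Zhao and M. Xiao. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021, 2026.
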